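\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{The cubic trace test for general network models:\\ a corrected theorem with an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fit of a network model can be tested by the trace of the cube of its standardized residual matrix. The main theorem of Fu, Hu and Keita (2024) states that this statistic is asymptotically standard normal whenever the estimated edge probabilities meet two accuracy conditions. We show that the statement is false as printed, and we prove two corrected versions by elementary means. The first treats estimators independent of the network, as the original argument implicitly does. It keeps the original rate $o_p(n^{-1/4})$, extends to sparse networks, and identifies the trace condition that is necessary and sufficient. Its proof consists of one moment count and two variance bounds, and uses no random matrix theory. The second treats asymptotically linear estimators computed from the network under test. For dense networks it covers the standard estimators in the Erd\H{o}s--R\'enyi model, the $\beta$-model, the stochastic block model, its degree-corrected version, and the random dot product graph.

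\medskip
\textbf{Key words:} Goodness-of-fit test; Method of moments; Network data; Plug-in estimator; Signed triangle
\end{abstract}

\section{Introduction}

An undirected network on $n$ nodes is recorded as a symmetric binary matrix $A$, and a statistical model for it prescribes the edge probabilities $p_{ij}$. Standard choices include the Erd\H{o}s--R\'enyi (E-R) model, the $\beta$-model \citep{Chatterjee:2011}, the stochastic block model (SBM) \citep{Holland:1983}, the degree-corrected stochastic block model (DCSBM) \citep{Karrer:2011}, and the random dot product graph (RDPG). Once a model has been fitted, its adequacy can be judged from the matrix $\tilde A$ of standardized residuals.

For the SBM, \cite{Lei:2016} based a test on the extreme eigenvalues of $\tilde A$. The cubic trace was used by \cite{Dong:2020} for the E-R model and by \cite{Wu:2024} for the SBM. \cite{Fu:2024} proposed it for an arbitrary model. Their Theorem 1 asserts that $\tr(\tilde A^3)/\sqrt6$ is asymptotically standard normal under two conditions on the estimation error. Their proof applies the central limit theorem of \cite{Wang:2021} for linear spectral statistics, and then handles the error through an eigen-decomposition.

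Two later papers are close to this one. \cite{Hu:2026} pointed out that estimating the variances rescales the residuals entry by entry, and that this rescaling cannot be treated as a scalar factor. They proved the normal limit for the SBM by a term-by-term analysis. \cite{Jin:2025} studied a differently normalized count of signed triangles in four block models, using the martingale central limit theorem and estimators chosen to be explicit functions of $A$. Their results allow sparsity and severe degree heterogeneity, at the cost of a long analysis. They also describe the difficulty caused by the dependence between $A$ and a spectral estimator.

The aim of this article is a simple proof of the theorem of \cite{Fu:2024}. \emph{The theorem cannot be proved in its printed generality, because it is false.} We give three counterexamples and then prove two corrected statements. Theorem \ref{thm:ind} is the direct repair. Its complete proof, in Sections \ref{sec:count} and \ref{sec:proof1}, needs neither a spectral limit theorem nor an eigen-decomposition. Theorem \ref{thm:same} recovers the intended application, in which one network is used both to fit and to test.

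The tools are classical. The count in Lemma \ref{lem:clt} is Wigner's moment method. See \cite{Janson:1994} for centered subgraph counts, and \cite{Banerjee:2018}, who applied the method to signed cycles. Expanding a triangle statistic in estimated node parameters is familiar in econometrics \citep{Dzemski:2019}. To our knowledge, the counterexamples, the two corrected statements and the count that proves Theorem \ref{thm:same} are new.

Section \ref{sec:method} states the results, Section \ref{sec:app} applies them to particular models, and Section \ref{sec:conclusion} lists what remains open. The two theorems and the counterexamples are proved in the Appendix.

\section{Model and methods}\label{sec:method}

\subsection{Network models}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\rightsquigarrow$ for convergence in distribution. The letters $c$ and $C$ denote positive constants that do not depend on $n$. An \emph{edge} $e=ij$ is any unordered pair of distinct nodes, and a \emph{triangle} $t$ is the set of three edges on three nodes. An array $(Y_e)$ is identified with a symmetric matrix $Y$ with zero diagonal, so that
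\begin{equation}\label{eq:tri}
\tr(Y^3)=6\sum_t\prod_{e\in t}Y_e .
\end{equation}

The entries $A_e$ are independent Bernoulli variables with nonrandom means $p_e\in(0,1)$, which may depend on $n$. Put
\[
v_e=p_e(1-p_e),\qquad X_e=\frac{A_e-p_e}{\sqrt{v_e}},\qquad W=\frac{X}{\sqrt n}.
\]
The network is called \emph{dense} if $c\le p_e\le1-c$ for all $e$.

\subsection{The cubic trace statistic}

Given an estimator $\hat P=(\hat p_e)$, put $\hat v_e=\hat p_e(1-\hat p_e)$ and
\[
\tilde A_e=\frac{A_e-\hat p_e}{\sqrt{n\hat v_e}},\qquad
\Delta'_e=\frac{p_e-\hat p_e}{\sqrt{nv_e}},\qquad
\hat\Delta_e=\frac{p_e-\hat p_e}{\sqrt{n\hat v_e}},\qquad
T_n=\frac{\tr(\tilde A^3)}{\sqrt6}.
\]
In every result below, all $\hat p_e$ lie in $(0,1)$ with probability tending to one. Off that event these quantities may be defined arbitrarily. Theorem 1 of \cite{Fu:2024} asserts that $T_n\rightsquigarrow N(0,1)$ whenever
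\[
\text{(i)}\quad\max_e|\hat p_e-p_e|=o_p(n^{-1/4}),
\qquad\qquad
\text{(ii)}\quad\tr((\Delta')^3)=o_p(1).
\]
This fails for three separate reasons, already in the E-R model.

\begin{proposition}\label{prop:false}
Let $p_e=p$ for all $e$. In each of the following cases (i) and (ii) hold, but $T_n$ does not converge in distribution to $N(0,1)$.
\begin{enumerate}
\item[(a)] (Dependence on $A$.) Let $p=1/2$, fix $\lambda>0$, and let $\hat p_e=\frac12-\frac{\lambda}{2n}\,\mathrm{sign}((X^2)_e)$, where $X^2$ is the matrix square. Then $T_n\rightsquigarrow N(\lambda\sqrt{3/\pi},1)$.
\item[(b)] (The denominator in (ii).) Let $p=1/4$ and take two disjoint sets of $\lfloor n/2\rfloor$ nodes. Let $\hat p_e=p-n^{-3/8}$ inside the first set, $\hat p_e=p+n^{-3/8}$ inside the second, and $\hat p_e=p$ elsewhere. Then $T_n\rightsquigarrow N(\mu,1)$ for some $\mu>0$.
\item[(c)] (Sparsity.) Let $\hat p_e=p=1/n$.
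\end{enumerate}
\end{proposition}

Each case corresponds to a step of the original proof. That proof conditions on $\Delta'$ while keeping the law of $A$ unchanged, replaces the entrywise factors $\sqrt{v_e/\hat v_e}$ by one scalar, and takes the $X_e$ to be bounded. The first step is legitimate when $\hat P$ is independent of $A$, for example when it comes from a second network. We begin with that setting.

\begin{assumption}\label{ass:ind}
The estimator $\hat P$ is independent of $A$, and
\[
n\min_ev_e\to\infty,\qquad
\max_e\frac{|\hat p_e-p_e|}{v_e}=o_p(1),\qquad
\|\Delta'\|_F^2=o_p(\sqrt n).
\]
\end{assumption}

For a dense network, (i) implies all three displayed conditions.

\begin{theorem}\label{thm:ind}
Under Assumption \ref{ass:ind},
\[
T_n-\frac{\tr(\hat\Delta^3)}{\sqrt6}\rightsquigarrow N(0,1).
\]
Moreover, $T_n\rightsquigarrow N(0,1)$ if and only if $\tr(\hat\Delta^3)=o_p(1)$.
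\end{theorem}

\textbf{Remark 1.} Condition (ii) should therefore be stated with $\hat\Delta$ in place of $\Delta'$. In a dense network with $\varepsilon=\max_e|\hat p_e-p_e|$ small, \eqref{eq:tri} gives $|\tr(\hat\Delta^3)-\tr((\Delta')^3)|\le Cn^{3/2}\varepsilon^4$. So (ii) can be kept as printed when $\varepsilon=o_p(n^{-3/8})$. Proposition \ref{prop:false}(b) shows that this rate is sharp, and part (c) shows that $n\min_ev_e\to\infty$ cannot be weakened to $n\min_ev_e\ge c$.

\medskip
\textbf{Remark 2.} For a dense network and an estimator with arbitrary dependence on $A$, the rate $\varepsilon=o_p(n^{-1})$ is sufficient. Indeed, it gives $\|\tilde A-W\|_F=o_p(n^{-1/2})$, and Lemmas \ref{lem:clt} and \ref{lem:pert} apply. By Proposition \ref{prop:false}(a), the rate $O_p(n^{-1})$ is not sufficient, even together with (ii).

\medskip
Usual estimators do not attain the rate $o_p(n^{-1})$, so a theorem for them must use the form of the error as well as its size. The next assumption describes a smooth model with $d$ parameters per node and $O(n)$ further parameters, each shared by a class of edges. The error at node $i$ is a linear term $\xi_i$ plus a remainder $r_i$, and the error for class $k$ is $\gamma_k$.

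\begin{assumption}\label{ass:same}
For some fixed $d$, with probability tending to one,
\[
\hat p_{ij}=\psi_{ij}(\xi_i+r_i,\ \xi_j+r_j,\ \gamma_{\kappa(ij)})\qquad\text{for all }i<j,
\]
where the following hold.
\begin{enumerate}
\item[(a)] Each $\psi_e$ is a nonrandom map from $\{x\in\bR^{2d+1}:|x|<c\}$ into $[c,1-c]$ with $\psi_e(0)=p_e$. Its partial derivatives up to order four are continuous and bounded by $C$.
\item[(b)] $\xi_i=n^{-1}\sum_{l\ne i}w_{il}X_{il}$, with nonrandom $w_{il}\in\bR^d$ and $|w_{il}|\le C$.
\item[(c)] The nonrandom map $\kappa$ divides the edges into at most $Cn$ nonempty classes. The variables $r_i\in\bR^d$ and $\gamma_k\in\bR$ may depend on $A$ in any way, and
\[
n\sum_i|r_i|^4+\sum_e\gamma_{\kappa(e)}^4=o_p(1).
\]
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:same}
Under Assumption \ref{ass:same}, $\tr(\tilde A^3)=\tr(W^3)+o_p(1)$ and $T_n\rightsquigarrow N(0,1)$.
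\end{theorem}

\textbf{Remark 3.} Theorem \ref{thm:same} has no trace condition to verify. For the $\beta$-model, \cite{Fu:2024} supported (ii) by simulation only.

\section{Applications to classical network models}\label{sec:app}

We now check Assumption \ref{ass:same} for dense versions of the five models in the null simulations of \cite{Fu:2024}. In this section $P$ is the full probability matrix of the model, diagonal included, and all its entries lie in $[c,1-c]$. The degree of node $i$ is $d_i$. For block models we assume that each of the $K$ communities has at least $cn/K$ nodes, and that the estimated partition is correct with probability tending to one. We may then compute with the true partition.

\begin{proposition}\label{prop:models}
Assumption \ref{ass:same} holds, and hence $T_n\rightsquigarrow N(0,1)$, in the following cases.
\begin{enumerate}
\item[(a)] The SBM with $K=o(\sqrt n)$, fitted by block averages. This includes the E-R model.
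\item[(b)] The DCSBM with fixed $K$, fitted by $\hat p_{ij}=d_id_jO_{ab}/(D_aD_b)$ for $i$ in community $a$ and $j$ in community $b$. Here $O_{ab}=\sum_{k\in a,\,l\in b}A_{kl}$ and $D_a=\sum_{k\in a}d_k$.
\item[(c)] The $\beta$-model with $\max_i|\beta_i|\le C$, fitted by maximum likelihood.
\item[(d)] The RDPG in which $P$ is positive semidefinite of fixed rank $d$ with nonzero eigenvalues at least $cn$, fitted by truncating $A$ to its $d$ largest eigenvalues.
\end{enumerate}
\end{proposition}

Part (a) is the SBM result stated by \cite{Wu:2024}; see also \cite{Hu:2026}.

\begin{proof}
(a) Take $\xi_i=r_i=0$ and $\psi_e(x,y,\gamma)=p_e+\gamma$. The classes are the pairs of communities, and $\gamma_{ab}$ is the error of an average over $N_{ab}\ge cn^2/K^2$ edges. Hence $\bE\sum_e\gamma_{\kappa(e)}^4\le C\sum_{a\le b}N_{ab}^{-1}\le CK^4/n^2\to0$.

(b) Let a bar indicate a quantity computed from $P$ instead of $A$. Since $P_{ij}=\theta_i\theta_jB_{ab}$, we have $p_{ij}=\bar d_i\bar d_j\bar O_{ab}/(\bar D_a\bar D_b)$. Thus $\hat p_{ij}=p_{ij}\exp(\delta_i+\delta_j+\gamma_{ab})$, where
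\[
\delta_i=\log\frac{d_i}{\bar d_i},\qquad
\gamma_{ab}=\log\frac{O_{ab}\bar D_a\bar D_b}{\bar O_{ab}D_aD_b}=O_p(n^{-1})
\]
by Chebyshev's inequality. Put $\xi_i=(d_i-\bE d_i)/\bar d_i$. Hoeffding's inequality gives $\max_i\xi_i^2=O_p(n^{-1}\log n)$, so $r_i=\delta_i-\xi_i$ satisfies $\max_i|r_i|=O_p(n^{-1}\log n)$.

(c) Here $p_{ij}$ is the logistic function of $\beta_i+\beta_j$. By Theorem 1.3 of \cite{Chatterjee:2011}, with probability tending to one the estimator exists and $\max_i|\hat\beta_i-\beta_i|\le C\sqrt{n^{-1}\log n}$. Define
\[
(Hx)_i=\sum_{j\ne i}v_{ij}(x_i+x_j),\qquad
\xi_i=\frac{d_i-\bE d_i}{\sum_{j\ne i}v_{ij}},\qquad r=\hat\beta-\beta-\xi .
\]
Expanding the likelihood equations $d_i=\sum_{j\ne i}\hat p_{ij}$ gives $(Hr)_i=-\sum_{j\ne i}v_{ij}\xi_j+O_p(\log n)$, uniformly in $i$. The sum is a linear form in the $X_e$ with coefficients $O(n^{-1})$, so its second moment is bounded. Hence $|Hr|=O_p(\sqrt n\log n)$. Since $x^\top Hx=\sum_{i<j}v_{ij}(x_i+x_j)^2\ge c(n-2)|x|^2$, we get $|r|=O_p(n^{-1/2}\log n)$. Therefore $n\sum_ir_i^4\le n|r|^4=o_p(1)$, and we take $\gamma=0$.

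(d) Write $P=V\Lambda V^\top$ with $V^\top V=I_d$, and put $N=A-P$. The norm bound quoted in Section \ref{sec:proof2} gives $\|N\|=O_p(\sqrt n)$, and second moments give $V^\top NV=O_p(1)$. All matrix errors below are in operator norm. Let $\hat V$ be the orthonormal basis of the leading $d$-dimensional eigenspace of $A$ that is nearest to $V$ in Frobenius norm, so that $V^\top\hat V$ is symmetric. The Davis--Kahan theorem \citep[Theorem 2]{Yu:2015} states that $\|\hat V-V\|_F\le\sqrt{8d}\,\|N\|/\lambda_{\min}(\Lambda)$, which is $O_p(n^{-1/2})$. Hence $I_d-V^\top\hat V=\frac12(\hat V-V)^\top(\hat V-V)=O_p(n^{-1})$. It follows that
\[
\hat\Lambda:=\hat V^\top A\hat V=\Lambda+O_p(1),\qquad
\hat V=A\hat V\hat\Lambda^{-1}=V+NV\Lambda^{-1}+O_p(n^{-1}).
\]
With $U=V\Lambda^{1/2}$ and $\hat U=\hat V\hat\Lambda^{1/2}$, the fitted matrix is $\hat U\hat U^\top$, and $\hat U=U+NU\Lambda^{-1}+O_p(n^{-1/2})$. The rows $u_i$ of $U$ satisfy $|u_i|^2=P_{ii}\le1$. Take $\psi_{ij}(x,y,\gamma)=(u_i+x)^\top(u_j+y)$, $\gamma=0$ and $\xi_i=\sum_{l\ne i}N_{il}\Lambda^{-1}u_l$. The diagonal of $N$ contributes $O(n^{-1/2})$ to $NU\Lambda^{-1}$, so $\sum_i|r_i|^2=O_p(n^{-1})$, which suffices.
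\end{proof}

\section{Conclusion}\label{sec:conclusion}

The normal limit of the cubic trace comes from counting triangles and does not require spectral theory. For an independent estimator satisfying Assumption \ref{ass:ind}, the only asymptotic effect of estimation is the shift $\tr(\hat\Delta^3)/\sqrt6$. For an estimator computed from the same network, conditions (i) and (ii) are insufficient, and asymptotic linearity can replace them. Theorem \ref{thm:same} is limited to dense networks. We have not verified its assumption for mixed membership estimators, and we make no claim about power or about estimating the number of communities.

\section{Appendix}

\subsection{A moment count}\label{sec:count}

\begin{lemma}\label{lem:clt}
For each $n$, let the $Y_e$ be independent and centered, with $\max_e|\bE Y_e^2-1|\to0$ and $|Y_e|\le b_n=o(\sqrt n)$. Then $\tr(Y^3)/\sqrt{6n^3}\rightsquigarrow N(0,1)$.
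\end{lemma}

\begin{proof}
By \eqref{eq:tri}, the $m$th moment is
\[
(n^3/6)^{-m/2}\sum_{t_1,\dots,t_m}\bE\prod_{s=1}^m\prod_{e\in t_s}Y_e .
\]
Suppose that the union of $t_1,\dots,t_m$ has $\nu$ nodes and $q$ edges. All its degrees are at least two, so $\nu\le q$. The expectation vanishes unless every edge is used at least twice. In that case $q\le3m/2$ and the expectation is $O(b_n^{3m-2q})$. There are $O(n^\nu)$ tuples with given $(\nu,q)$, so they contribute
\begin{equation}\label{eq:count}
O\big(n^{\nu-q}\,(b_n^2/n)^{3m/2-q}\big).
\end{equation}
This tends to zero unless $\nu=q=3m/2$. Equality means that all degrees equal two and every edge is used exactly twice. The tuple then consists of $m/2$ node-disjoint triangles, each listed twice. For odd $m$ there is no such tuple. For even $m$ there are $(1+o(1))(m-1)!!\,(n^3/6)^{m/2}$ of them, each with expectation $1+o(1)$. So the moments converge to those of $N(0,1)$, which determine that law.
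\end{proof}

\subsection{Proof of Theorem \ref{thm:ind}}\label{sec:proof1}

First let $\hat P$ be nonrandom. We keep the estimated variance inside the noise by setting $Y_e=(A_e-p_e)/\sqrt{\hat v_e}$. Since $|\hat v_e-v_e|\le|\hat p_e-p_e|$, we have $\hat v_e/v_e\to1$ uniformly. Hence $Y$ satisfies the hypotheses of Lemma \ref{lem:clt}, and $\|\hat\Delta\|_F^2=o(\sqrt n)$. The exact identity $\tilde A=Y/\sqrt n+\hat\Delta$ gives
\[
\tr(\tilde A^3)-\tr(\hat\Delta^3)
=\frac{\tr(Y^3)}{n^{3/2}}
+\frac6n\sum_{i<j}\sum_{k\ne i,j}\hat\Delta_{ij}Y_{ik}Y_{kj}
+\frac6{\sqrt n}\sum_{i<j}(\hat\Delta^2)_{ij}Y_{ij}.
\]
Products of the $Y_e$ over distinct edge sets are orthogonal. The last two terms therefore have second moments at most $C\|\hat\Delta\|_F^2/n$ and $C\|\hat\Delta^2\|_F^2/n\le C\|\hat\Delta\|_F^4/n$. Both bounds tend to zero. With $\mu_n=\tr(\hat\Delta^3)/\sqrt6$, Lemma \ref{lem:clt} yields $T_n-\mu_n\rightsquigarrow N(0,1)$.

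Now let $\hat P$ be random. Choose $\eta_n\to0$ so that, with probability tending to one, $\max_e|\hat p_e-p_e|/v_e\le\eta_n$ and $\|\Delta'\|_F^2\le\eta_n\sqrt n$. The limit just proved holds along every nonrandom sequence obeying these bounds, and hence uniformly over them. By independence, for each real $s$,
\[
\bE\big\{e^{\mathrm is(T_n-\mu_n)}\mid\hat P\big\}\to e^{-s^2/2}\quad\text{in probability}.
\]
Taking expectations proves the first claim. Multiplying first by $e^{\mathrm is\mu_n}$ gives $\bE e^{\mathrm isT_n}=e^{-s^2/2}\,\bE e^{\mathrm is\mu_n}+o(1)$, which proves the second. \qed

\subsection{Proof of Theorem \ref{thm:same}}\label{sec:proof2}

We use one standard bound \citep[Corollary 4.4.8]{Vershynin:2018}. If a symmetric $n\times n$ matrix has independent, centered, uniformly bounded entries on and above the diagonal, then its operator norm is at most $C\sqrt n$ with probability at least $1-4e^{-n}$. In particular, $\|W\|=O_p(1)$ for a dense network.

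\begin{lemma}\label{lem:pert}
Let the network be dense, and let $E,F$ be any symmetric random matrices with $\|E\|_F=o_p(1)$ and $\|F\|_F=O_p(1)$. Then
\[
\tr((W+F+E)^3)=\tr((W+F)^3)+3\tr(W^2E)+o_p(1).
\]
If $\|E\|_F=o_p(n^{-1/2})$, then $\tr(W^2E)=o_p(1)$.
\end{lemma}

\begin{proof}
Every omitted product contains $E$ and a second factor equal to $E$ or $F$. Bound its trace by the Frobenius norms of these two factors times the operator norm of the third. For the last claim, use $|\tr(W^2E)|\le\sqrt n\,\|W\|^2\|E\|_F$.
\end{proof}

For $e=ij$ with $i<j$, put $x_e=(\xi_i,\xi_j,0)$, $y_e=(r_i,r_j,\gamma_{\kappa(e)})$ and
\[
z_e(x)=\frac{A_e-\psi_e(x)}{\sqrt{\psi_e(x)(1-\psi_e(x))}}.
\]
The function $z_e$ is random only through $A_e$, has bounded derivatives up to order four, and satisfies $z_e(0)=X_e$. Since $\bE|\xi_i|^4=O(n^{-2})$, Assumption \ref{ass:same} and the Cauchy--Schwarz inequality give
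\begin{equation}\label{eq:size}
\begin{aligned}
\sum_e|x_e|^4&=O_p(1),&\qquad\sum_e|y_e|^4&=o_p(1),\\
\sum_e|x_e|^2&=O_p(n),&\qquad\sum_e|y_e|^2&=o_p(n).
\end{aligned}
\end{equation}
Also $\max_i|\xi_i|^4=O_p(n^{-1})$. So with probability tending to one, all $x_e$ and $x_e+y_e$ lie in the domain of $\psi_e$, and $\tilde A=W+F+E$ with
\[
\sqrt n\,F_e=z_e(x_e)-z_e(0),\qquad\sqrt n\,E_e=z_e(x_e+y_e)-z_e(x_e).
\]
The expansions below are made on this event. The variables $g_\alpha$ and $M$ that they produce are defined everywhere, and their moments are unconditional. By \eqref{eq:size}, $\|F\|_F=O_p(1)$ and $\|E\|_F=o_p(1)$. In view of Lemmas \ref{lem:clt} and \ref{lem:pert}, two steps remain.

\medskip
\textit{Step 1: $\tr(W^2E)=o_p(1)$.} We have
\[
\sqrt n\,E_e=\nabla z_e(0)^\top y_e+O\big(|y_e|(|x_e|+|y_e|)\big).
\]
By \eqref{eq:size}, the second term contributes to $E$ a matrix of Frobenius norm $o_p(n^{-1/2})$, which is negligible by Lemma \ref{lem:pert}.

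For the first term, list the coordinates of the $r_i$ and the $\gamma_k$ as $O(n)$ scalars $\rho_\alpha$. Let $G_\alpha$ be the set of edges $e$ for which $\rho_\alpha$ is a coordinate of $y_e$, and let $h_{\alpha,e}$ be the matching coordinate of $\nabla z_e(0)$. The contribution to $\tr(W^2E)$ is $2\sum_\alpha\rho_\alpha g_\alpha$, where
\[
g_\alpha=n^{-3/2}\sum_{ij\in G_\alpha}\sum_{k\ne i,j}h_{\alpha,ij}X_{ik}X_{kj}.
\]
Distinct triangles share at most one edge, while each summand has two centered factors. Summands from distinct triangles are therefore orthogonal, and $\bE g_\alpha^2\le C|G_\alpha|/n^2$. Since $\sum_\alpha|G_\alpha|\rho_\alpha^2=\sum_e|y_e|^2$,
\[
\Big(\sum_\alpha\rho_\alpha g_\alpha\Big)^2\le\sum_e|y_e|^2\cdot\sum_\alpha\frac{g_\alpha^2}{|G_\alpha|}=o_p(n)\,O_p(n^{-1})=o_p(1).
\]

\textit{Step 2: $\tr((W+F)^3)=\tr(W^3)+o_p(1)$.} The left side is $6n^{-3/2}\sum_t\prod_{e\in t}z_e(x_e)$. Expand each product to third order in the $\xi_i$. The remainders total $O(n^{-1/2}\sum_e|x_e|^4)=o_p(1)$, and the terms of order zero give $\tr(W^3)$. A term of order $m\in\{1,2,3\}$ leaves at least $3-m$ of the three factors undifferentiated. After substituting the definition of $\xi_i$, we are left with a bounded number of sums of the form
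\[
M=n^{-3/2-m}\sum_t\sum_{l_1,\dots,l_m}h_{t,l}\prod_{e\in S_t}X_e\prod_{s=1}^mX_{i_sl_s}.
\]
Here $S_t\subset t$ has $3-m$ edges, $i_1,\dots,i_m$ are nodes of $t$ determined by $t$ (repetitions allowed), $l_s\ne i_s$, and $h_{t,l}$ is a uniformly bounded function of $(A_e)_{e\in t\setminus S_t}$. Call the $m$ edges $i_sl_s$, counted with multiplicity, the \emph{legs} of $t$.

Expand $\bE M^2$ and consider a nonzero term, indexed by $(t,l)$ and $(t',l')$. Let $a$ be the number of nodes of $t\cup t'$, and let $k$ be the number of further nodes reached by the $2m$ legs. No centered factor can be independent of all the other factors. Hence every edge of $S_t\setminus t'$ and of $S_{t'}\setminus t$ is a leg, and every leg reaching a further node coincides with another leg. These two requirements concern different legs. We claim that
\begin{equation}\label{eq:nodes}
a+k\le2m+2.
\end{equation}

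If $a\in\{3,4,5\}$, the disjoint sets $S_t\setminus t'$ and $S_{t'}\setminus t$ each have at least $a-2-m$ edges. Counting legs gives $2(a-2-m)+2k\le2m$, which is \eqref{eq:nodes}.

If $a=6$, the triangles are node-disjoint, so each must meet both requirements with its own $m$ legs. If the legs of $t$ reach $k_t$ further nodes, then $(3-m)+2k_t\le m$. As $k_t$ is an integer, $k_t\le m-2$. The same holds for $t'$, so $k\le2m-4$, and \eqref{eq:nodes} follows again.

By \eqref{eq:nodes} there are $O(n^{2m+2})$ nonzero terms, each bounded. Hence $\bE M^2=O(n^{-1})$, which completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:false}}

Condition (i) is immediate in all three cases.

(a) Here the $X_e=2A_e-1$ are independent signs, and $\Delta'_e=\lambda n^{-3/2}\,\mathrm{sign}((X^2)_e)$. Thus $\|\Delta'\|_F\le\lambda n^{-1/2}$, which gives (ii). Since $\hat v_e=1/4+O(n^{-2})$, we have $\tilde A_e=W_e+\Delta'_e+O(n^{-5/2})$. Lemma \ref{lem:pert} gives
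\[
\tr(\tilde A^3)=\tr(W^3)+3\lambda n^{-5/2}Z+o_p(1),\qquad Z=\sum_{i\ne j}|(X^2)_{ij}|.
\]
Each $(X^2)_{ij}$ with $i\ne j$ is a sum of $n-2$ independent signs, so $n^{-5/2}\bE Z\to\sqrt{2/\pi}$. Changing one $X_e$ changes $Z$ by at most $8n$, so the Efron--Stein inequality gives $\mathrm{var}(Z)\le\binom n2(8n)^2=o(n^5)$. Hence $n^{-5/2}Z\to\sqrt{2/\pi}$ in probability, and Lemma \ref{lem:clt} gives the stated limit.

(b) The two sets contribute opposite amounts to $\tr((\Delta')^3)$, which is therefore zero. Write $k=\lfloor n/2\rfloor$, $\varepsilon=n^{-3/8}$ and $f(x)=\{x(1-x)\}^{-3/2}$. Since $n^{3/2}\varepsilon^4=1$,
\[
\tr(\hat\Delta^3)=k(k-1)(k-2)\,n^{-3/2}\varepsilon^3\{f(p-\varepsilon)-f(p+\varepsilon)\}\to-\tfrac14f'(1/4)>0 .
\]
Theorem \ref{thm:ind} gives the conclusion.

(c) Here $\Delta'=0$ and $|X_e|\le\sqrt n$. By \eqref{eq:count}, every moment of $T_n$ is bounded, so $T_n\rightsquigarrow N(0,1)$ would force $\bE T_n^4\to3$. All moments of $X_e$ are nonnegative, and hence so are all terms in the expansion of $\bE T_n^4$. Pairs of node-disjoint triangles, each listed twice, contribute $3+o(1)$. Tuples of four equal triangles contribute $36n^{-6}\binom n3(\bE X_e^4)^3\to6$, because $\bE X_e^4\sim n$. Thus $\liminf\bE T_n^4\ge9$. \qed

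\end{document}
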